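# Be Greedy, Take Traces: A Short Proof of the Chromatic Regret Bound for Graph Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the bandit problem on a graph $G$ whose arm rewards are linear in an orthonormal representation of rank $r$. Shreyas, Saha and Bhattacharyya bound the regret of their algorithm *SupOUCB* by $O(r\sqrt{T\log T})$, and hence by $O(\chi(\overline G)\sqrt{T\log T})$ for a representation of minimum rank. We give a short, self-contained proof that needs neither determinants nor optimal designs. Its key step is one Cauchy–Schwarz inequality followed by a telescoping trace. The argument also removes the logarithm, and the resulting $O(\chi(\overline G)\sqrt T)$ rate is optimal on a family of graphs. The confidence width printed in the original algorithm can cause linear regret, so we correct it first.

## 1 Introduction

A multiarmed bandit with many arms can be learned quickly when one arm carries information about others. Shreyas, Saha and Bhattacharyya [10] describe such dependence by a graph $G$ and measure its effect by the chromatic number of the complement $\overline G$. *How little is needed to prove their guarantee?*

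**Problem Statement.** The main result of [10] is the regret bound for *SupOUCB* in terms of the embedding rank (their Thm. 8), together with its chromatic form (their Cor. 11). The algorithm works in phases. It always plays the most uncertain surviving arm, and it discards poor arms when a phase ends. The central task is to show that this greedy rule quickly reduces the uncertainty of *every* surviving arm.

**Related Works.** *SupOUCB* follows the scheme of SpectralEliminator [11], which builds on [1]. Its greedy rule goes back to Wynn [13]. We know of two routes to regret bounds for such algorithms.

The first bounds the sum of the uncertainties by a log-determinant, through the elliptical potential lemma or the information gain [6, 11]. This introduces a factor $\log T$. The second replaces the greedy rule by a rounded optimal design and relies on the Kiefer–Wolfowitz theorem [4, 5]. Along that route, Wang [12] recently obtained $O(r\sqrt T)$ expected regret for a different algorithm. We borrow from [12] the idea of letting later phases fail with larger probability. Greedy designs have also been analyzed through determinants in [8].

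The trace of an inverse serves as a potential in [2] and [14], and the case $s=1$ of our inequality (3) is essentially the burn-in estimate of [14]. Our addition is to restart this potential at an arbitrary time $s$. The greedy rule then makes the uncertainties bound themselves. We have not seen this step elsewhere. The remaining steps are standard and are proved in full.

**Our results.**

- We prove by a trace argument that, after a burn-in, $n$ greedy pulls leave every arm with variance $O(r/n)$ (Lem. 4).
- We deduce a high-probability regret of $O(r\sqrt T)$ (Thm. 5), and then $O(\chi(\overline G)\sqrt T)$ (Cor. 9). For the corrected algorithm (Rem. 2), this gives the bound of [10] in all parameters, up to an absolute constant.
- We show that the linear dependence on $\chi(\overline G)$ is necessary (Thm. 10).

The weaker bound of [10] for a second algorithm, *OUCB*, plays no part in their Cor. 11 and is not treated here.

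**Organization.** Sec. 2 fixes the setting. Sec. 3 contains the algorithm and its complete analysis. Sec. 4 passes from rank to chromatic number, Sec. 5 gives the lower bound, and Sec. 6 concludes.

## 2 Preliminaries and Problem Settings

**Preliminaries.** We write $[N]=\{1,\dots,N\}$, and $\|x\|_V^2=x^\top Vx$ for positive definite $V$. Logarithms are natural unless a base is shown.

**Definition 1 (Orthonormal representation [7]).** An orthonormal representation of a graph $G$ on $[N]$ is a list $U=[u_1,\dots,u_N]$ of unit vectors in which distinct nonadjacent vertices receive orthogonal vectors. Its kernel is $K=U^\top U$, and $r$ denotes its rank.

### 2.1 Problem setting: Bandit on Graphs

As in [10, Sec. 3], the learner is given $K$, and arm $v$ has mean reward $f_v=u_v^\top\alpha$ for an unknown $\alpha$ with $\|\alpha\|\le B$. By projecting $\alpha$ onto the span of the $u_v$, we may assume that all vectors lie in $\mathbb R^r$.

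In round $t$ the learner plays $v_t$ and sees $y_t=f_{v_t}+\eta_t$. Conditionally on the past and on $v_t$, the noise satisfies $\mathbf E e^{a\eta_t}\le e^{a^2R^2/2}$ for all real $a$, where $R>0$. Fix a best arm $v^*$. The gaps and the regret are
$$\Delta_v=f_{v^*}-f_v\le 2B,\qquad R_T=\sum_{t=1}^T\Delta_{v_t}.$$

### 2.2 The target bound

For a regularization parameter $\gamma>0$ and $\delta\in(0,1)$, define the radius
$$\beta(\delta)=B\max\Big(\sqrt\gamma,\frac1{\sqrt\gamma}\Big)+R\sqrt{r+2\sqrt{r\log\tfrac1\delta}+2\log\tfrac1\delta}.\tag{1}$$
Thm. 8 of [10] asserts that, with probability at least $1-\delta$,
$$R_T\le 8\beta(\delta)\sqrt{rT\log(1+T/\gamma)}=O(r\sqrt{T\log T}).\tag{2}$$
For $\gamma>1$, the first term of (1) is printed there as $B$ (see Rem. 2). We do not need their extra assumption $f\in[-1,1]^N$.

## 3 The Algorithm and its Regret

Let $J=\lfloor\log_2T\rfloor+1$ and $\beta_j=\beta(2^{j-J}\delta)$. Ties are broken by smallest index.

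**Algorithm 1** *SupOUCB*

Start with $\mathcal A_1=[N]$. For each phase $j=1,\dots,J$:

1. Reset $V=\gamma I$ and $b=0$.
2. For $t=2^{j-1},\dots,\min(2^j-1,T)$, play an arm $v_t\in\mathcal A_j$ maximizing $\|u_v\|_{V^{-1}}$. Add $u_{v_t}u_{v_t}^\top$ to $V$ and $y_tu_{v_t}$ to $b$.
3. If $j<J$, put $\hat\alpha=V^{-1}b$, $\hat f_v=u_v^\top\hat\alpha$ and $c_v=\beta_j\|u_v\|_{V^{-1}}$. Keep
$$\mathcal A_{j+1}=\Big\{v\in\mathcal A_j:\ \hat f_v+c_v\ge\max_{v'\in\mathcal A_j}(\hat f_{v'}-c_{v'})\Big\}.$$

The algorithm is written with kernels in [10]. To compare, let $X$ have the vectors played in the phase as columns, and let $y$ list their rewards. Put $k_v=X^\top u_v$ and $M=(X^\top X+\gamma I)^{-1}$. The identity $XM=V^{-1}X$ gives
$$k_v^\top My=\hat f_v,\qquad K(v,v)-k_v^\top Mk_v=\gamma\|u_v\|_{V^{-1}}^2.$$
So the sampling rule and the estimator are those of [10]. Only the width $c_v$ differs.

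**Remark 2 (Corrections to the width).**

1. The printed width has the variance $\|u_v\|^2_{V^{-1}}$ where its square root is needed.
2. The printed radius spends the whole failure probability $\delta$ in every phase. This makes (2) false even after the square root is restored (Appendix A). We divide $\delta$ among the phases.
3. For $\gamma>1$ we use $B\sqrt\gamma$ in place of $B$. With $B$, the bound (2) would tend to $0$ as $\gamma\to\infty$, although the first round can have constant regret.

The analysis needs two lemmas. The first is the usual confidence bound, proved by the Gaussian averaging trick of [3].

**Lemma 3 (Confidence).** *In any phase $j<J$ and for any $p\in(0,1)$, we have $\|\hat\alpha-\alpha\|_V\le\beta(p)$ with probability at least $1-p$.*

*Proof.* Condition on the earlier phases. The vectors $x_t=u_{v_t}$ played in this phase are then fixed, since their choice ignores its rewards. Put $Z=R^{-1}V^{-1/2}\sum_t\eta_tx_t$. Then
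$$V^{1/2}(\hat\alpha-\alpha)=RZ-\gamma V^{-1/2}\alpha,$$
so $\|\hat\alpha-\alpha\|_V\le R\|Z\|+\sqrt\gamma B$.

Since $\sum_tx_tx_t^\top\preceq V$, the noise assumption gives $\mathbf Ee^{a^\top Z}\le e^{\|a\|^2/2}$ for every $a\in\mathbb R^r$. For an independent $g\sim N(0,I_r)$ and $0<\lambda<1$, it follows that
$$\mathbf Ee^{\lambda\|Z\|^2/2}=\mathbf Ee^{\sqrt\lambda\,g^\top Z}\le\mathbf Ee^{\lambda\|g\|^2/2}=(1-\lambda)^{-r/2}.$$
Take $h=\sqrt{\log(1/p)/r}$, $q=1+2h+2h^2\le e^{2h}$ and $\lambda=1-1/q$. By Markov's inequality,
$$\Pr(\|Z\|^2>rq)\le q^{r/2}e^{-r(q-1)/2}\le e^{-rh^2}=p.$$
Finally, $R\sqrt{rq}$ is the second term of $\beta(p)$. ∎

The second lemma is the key step.

**Lemma 4 (Greedy widths).** *Fix a nonempty finite set of unit vectors in $\mathbb R^r$. Starting from $V_1=\gamma I$, let $x_t$ maximize $\|x\|^2_{V_t^{-1}}$ over the set, let $w_t$ be the maximum, and put $V_{t+1}=V_t+x_tx_t^\top$. With $m=\lfloor2r/\gamma\rfloor$,*
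$$w_{m+k}\le 8r/k\qquad\text{for all }k\ge1.$$

*Proof.* Put $z_i=V_i^{-1}x_i$. The Sherman–Morrison formula reads $V_i^{-1}-V_{i+1}^{-1}=z_iz_i^\top/(1+w_i)$. In particular, $w_i$ is nonincreasing.

Let $s\le i$. The vector $x_i$ was a candidate at time $s$, so $\|x_i\|^2_{V_s^{-1}}\le w_s$. By Cauchy–Schwarz,
$$\frac{w_i^2}{1+w_i}=\frac{(x_i^\top z_i)^2}{1+w_i}\le w_s\frac{\|z_i\|_{V_s}^2}{1+w_i}=w_s\operatorname{Tr}\big(V_sV_i^{-1}-V_sV_{i+1}^{-1}\big).$$
Sum over $i=s,\dots,t$. The traces telescope to at most $\operatorname{Tr}I=r$. Since $w^2/(1+w)$ increases with $w$,
$$(t-s+1)\,\frac{w_t^2}{1+w_t}\le r\,w_s.\tag{3}$$

Take $s=1$, where $w_1=1/\gamma$. By (3), $w_t>1$ forces $t<2r/\gamma$. Hence $w_{m+k}\le1$ for all $k\ge1$, which also settles the case $k=1$.

For $k\ge2$, take $s=m+\lceil k/2\rceil$ and $t=m+k$ in (3). By induction,
$$\frac k2\cdot\frac{w_{m+k}^2}{2}\le r\cdot\frac{8r}{k/2},$$
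which is the claim. ∎

**Theorem 5.** *For every $\gamma>0$, $\delta\in(0,1)$ and $T\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R_T\le60\big(\beta(\delta)+4R\big)\sqrt{rT}.$$
*For fixed $B,R,\gamma$, this is $O\big(\sqrt{rT(r+\log(1/\delta))}\big)$.*

*Proof.* Apply Lem. 3 to each phase $j<J$ with $p=2^{j-J}\delta$. These probabilities sum to less than $\delta$. Outside the failure events, Cauchy–Schwarz gives $|\hat f_v-f_v|\le c_v$ for all arms in all these phases. Then $v^*$ is never discarded, because $\hat f_{v^*}+c_{v^*}\ge f_{v^*}\ge f_v\ge\hat f_v-c_v$. Moreover, every survivor $v$ satisfies
$$f_v+2c_v\ge\hat f_v+c_v\ge\hat f_{v^*}-c_{v^*}\ge f_{v^*}-2c_{v^*}.$$

Phase $j$ has $n=2^{j-1}$ rounds. If $n\ge18r/\gamma$, Lem. 4 applied to its active arms gives $w_{n+1}\le8r/(n+1-m)\le9r/n$. Therefore
$$\Delta_v\le2c_v+2c_{v^*}\le12\beta_j\sqrt{r/n}\qquad(v\in\mathcal A_{j+1}).$$
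If $n<18r/\gamma$, the last expression is at least $2B$, because $\beta_j\ge B/\sqrt\gamma$. So it bounds $\Delta_v$ in that case too.

Phase $j+1$ has at most $2n$ rounds and thus costs at most $24\beta_j\sqrt{rn}$. Since $n\le2^{j-J}T$, and the first round costs at most $2B$,
$$R_T\le2B+24\sqrt{rT}\sum_{k=1}^{J-1}2^{-k/2}\beta_{J-k}.\tag{4}$$

Increasing $\log(1/\delta)$ by $\ell$ adds at most $2\sqrt{r\ell}+2\ell$ under the outer root in (1), and so adds at most $\sqrt{2\ell}$ to that root. With $\ell=k\log2$, this gives $\beta_{J-k}\le\beta(\delta)+1.2kR$. Substitute in (4), and use $B\le\beta(\delta)$, $\sum_{k\ge1}2^{-k/2}<2.415$ and $\sum_{k\ge1}k2^{-k/2}<8.25$. ∎

**Remark 6 (Recovering the target).** As $R\le\beta(\delta)$, Thm. 5 gives $R_T\le300\beta(\delta)\sqrt{rT}$. This implies (2) up to an absolute constant whenever $T\ge\gamma$. For $T<\gamma$, the trivial bound $R_T\le2BT$ does so. Our bound is smaller than (2) once $T/\gamma$ exceeds an absolute constant. We do not recover the numerical factor $8$ at every horizon.

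**Remark 7 (Second moments suffice for fixed $\delta$).** With larger radii, even the Gaussian averaging can be dropped. Suppose only that the noise has conditional mean zero and conditional variance at most $R^2$. Then $\mathbf E\|Z\|^2\le\operatorname{Tr}(V^{-1}\sum_tx_tx_t^\top)\le r$. By Markov's inequality, the radius
$$\beta_{J-k}=B\max(\sqrt\gamma,1/\sqrt\gamma)+kR\sqrt{2r/\delta}$$
fails with probability at most $\delta/(2k^2)$. These probabilities sum to less than $\delta$, and (4) gives $R_T=O(r\sqrt{T/\delta})$.

## 4 From Rank to Chromatic Number

**Definition 8 (Orthonormal rank).** Let $d^*$ be the least rank of an orthonormal representation of $G$. Let $U^*$ attain it, with kernel $K^*$.

**Corollary 9.** *Fix $B,R,\gamma$ and $\delta$.*

1. *If the rewards are linear in $U^*$ as in Sec. 2.1, then Algorithm 1 with kernel $K^*$ has regret $O(\chi(\overline G)\sqrt T)$ with probability at least $1-\delta$.*
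2. *Computing $d^*$, and hence $K^*$, is NP-hard.*

*Proof.* Properly color $\overline G$ with $\chi(\overline G)$ colors, and give each vertex of color $i$ the basis vector $e_i$. Distinct vertices that are nonadjacent in $G$ have different colors, so this is an orthonormal representation. Thus $d^*\le\chi(\overline G)$, and Thm. 5 gives part 1. Part 2 is due to Peeters [9], whose reduction is included in Appendix B. ∎

### 4.1 What the proof avoids

Compared with the optimal-design route [5, 12], the proof needs no equivalence theorem, no bound on the support of a design, no rounding and no covering argument. It also applies to the greedy rule that *SupOUCB* actually uses.

Compared with the log-determinant route [6, 11], it needs no determinant identity and no estimate of eigenvalues or information gain. That route is also short, so the saving there is in tools rather than in lines. Lem. 4 uses only Cauchy–Schwarz and the rank-one inverse update, and it loses no logarithm.

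## 5 Lower Bound

The lower bound in [10] is $\Omega(\sqrt{\chi(\overline G)T})$. A known result for linear bandits raises it to match Cor. 9. Nothing above depends on this section.

**Theorem 10.** *For each $r\ge2$ there is a graph with $d^*=\chi(\overline G)=r$, and a representation of rank $r$, with the following property. Under standard Gaussian noise, for every algorithm and every $T\ge r^2$, some $\alpha$ with $\|\alpha\|\le1$ gives $R_T\ge r\sqrt T/111$ with probability at least $1/32$.*

*Proof.* Take as arms $e_1,\dots,e_r$ together with a finite $\frac12$-net of the unit sphere in $\mathbb R^r$. Join all pairs except the pairs $\{e_i,e_j\}$. These vectors form an orthonormal representation, and $d^*=\chi(\overline G)=r$.

We use [5, Thm. 24.2]. It states that, for $r\le2T$ and any policy on the unit ball with standard Gaussian noise, some $\alpha$ with $\|\alpha\|^2=r^2/(48T)$ gives expected regret at least $r\sqrt T/(16\sqrt3)=T\|\alpha\|/4$.

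An algorithm for our graph is such a policy, and our best arm has reward at least $\frac78\|\alpha\|$. Hence $\mathbf ER_T\ge T\|\alpha\|/8$. Since $R_T\le2T\|\alpha\|$, we have $R_T\ge T\|\alpha\|/16\ge r\sqrt T/111$ with probability at least $1/32$. ∎

## 6 Conclusion and Future works

The chromatic regret bound follows from a standard confidence estimate and inequality (3), which compares greedy uncertainties at two times. This also gives the optimal worst-case rate $\chi(\overline G)\sqrt T$. The proof of (3) uses that the most uncertain arm is always played. It would be interesting to find an analogue for optimistic rules such as *OUCB*.

## A Appendix for Section 3

We show that any radius $\beta$ independent of $j$ and $T$ can give linear regret, with or without the square root in the width. Take two nonadjacent vertices, $K=K^*=I_2$, $\gamma=B=R=1$, and independent standard Gaussian noise.

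First let $f=0$. If both arms enter phase $j\ge2$, each is played $n=2^{j-2}$ times. Let $S_1,S_2$ be their reward sums. Then $\hat f_v=S_v/(n+1)$, and either version of the width is at most $\beta/\sqrt{n+1}$. So an arm is discarded whenever $|S_1-S_2|>2\beta\sqrt{n+1}$. Since $S_1-S_2\sim N(0,2n)$, this has conditional probability at least $\Pr(|N(0,1)|>2\beta)>0$ in each phase.

Consequently there are a phase $j_0$, independent of $T$, and a particular arm that is discarded by the end of phase $j_0$ with probability above $0.4$. Give that arm a small reward $\epsilon>0$. The law of the first $2^{j_0}$ observations is continuous in $\epsilon$ in total variation, so the probability stays above $1/3$. On this event, $R_T\ge\epsilon(T-2^{j_0})$. For $\delta\le1/3$ and large $T$, this contradicts (2).

## B Appendix for Section 4

*Proof of Cor. 9, part 2 (Peeters [9]).* We reduce from 3-colorability. Given a graph $H$, add four new vertices $a,b,c,d$ for each pair of distinct vertices $i,j$. Add the triangles $iab$ and $jcd$ and the edges $ic$, $aj$, $bd$. Let $G$ be the complement of the resulting graph.

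A 3-coloring of $H$ extends to $\overline G$. Up to renaming colors, $(i,j)$ is colored $(1,1)$ or $(1,2)$. Color $(a,b,c,d)$ by $(2,3,3,2)$ or $(3,2,3,1)$, respectively. Hence $d^*\le3$.

Conversely, take an orthonormal representation of $G$ in $\mathbb R^3$. Expanding in the orthonormal basis $u_j,u_c,u_d$ gives
$$0=u_i^\top u_b=(u_i^\top u_j)(u_b^\top u_j).$$
Either $u_j\perp u_i$, or $u_j$ is orthogonal to both $u_a$ and $u_b$ and so equals $\pm u_i$. The vectors of the vertices of $H$ therefore lie on at most three mutually orthogonal lines, and these lines properly color $H$. Thus $H$ is 3-colorable exactly when $d^*\le3$. ∎
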